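# Flat but Not Simple: A Phase Transition from Neuron Collapse to Sparse Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gatmiry, Li, Reddi and Jegelka proved that, for a class of two-layer networks on linearly independent data, minimizing the trace of the Hessian makes all neurons compute the same feature. We ask whether this simplicity comes from flatness or from the choice of the trace. Within the Schatten family, the trace is exactly the boundary case. For exponents $p\le1$, collapse is optimal on every dataset if and only if the derivative of the activation is convex. For every $p>1$, including the largest eigenvalue, the condition becomes log-convexity, which no nonlinear polynomial activation satisfies. We then determine what replaces collapse. For $n$ random inputs in dimension $d$ with binary labels, we find the exact asymptotic minimum of every Schatten norm of the Hessian and describe the near-minimizers. For the cube activation and the largest eigenvalue, there is a phase transition at $n/d=5/2-\sqrt6$. Below it, the flattest features are asymptotically of rank one. Above it, they form a two-valued sparse code of explicit density that no matrix of bounded rank approximates. For inputs with pairwise correlations above the sharp constant $2^{1/3}-1$, the flattest wide networks have features of full rank.

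## 1 Introduction

Flat minima are widely believed to represent simple models. Gatmiry et al. [10] proved a precise form of this belief for two-layer networks with fixed outer weights. Suppose the inputs are linearly independent and the activation has a positive, strictly convex derivative. Then the interpolators of least Hessian trace are *collapsed*: all neurons have the same pre-activations, and the feature matrix has rank one.

The trace is the sharpness that label noise SGD reduces [13]. Other algorithms respond to the largest eigenvalue. It governs the linear stability of gradient descent [22], and it is the quantity reduced by normalized gradient descent and by full-batch sharpness-aware minimization (SAM) [3, 21]. Since both quantities are called sharpness, we ask:

> *(1) Is neuron collapse a consequence of flatness, or of measuring flatness by the trace?*

The trace is a sum of one term per sample, and it ignores the angles between the inputs. The largest eigenvalue couples all the samples, and the network may adapt to their geometry in any way. This leads to a harder question:

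> *(2) When the flattest interpolator is not collapsed, what features does it learn?*

We answer both questions in the model of [10], whose loss is

$$\mathcal L(\theta)=\sum_{i=1}^n\Big(\sum_{j=1}^m\phi(\theta_j^\top x_i)-y_i\Big)^2 .$$

Let $Z=(\theta_j^\top x_i)_{i,j}$ be the feature matrix, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. The following is a special case of our main theorem.

**Theorem 1.1 (From collapse to sparse features).** *Let $\phi(z)=z^3$, let $x_1,\dots,x_n$ be independent and uniform on the unit sphere of $\mathbb R^d$, and let $y_i\in\{\pm1\}$ be arbitrary. Suppose $n\le d$, $n/d\to\gamma\in(0,1]$ and $m/\log n\to\infty$. Put*

$$\rho=\min\Big\{1,\ \frac1{2\gamma+4\sqrt\gamma}\Big\}.$$

*Almost surely, every sequence of interpolators whose largest Hessian eigenvalue is within a factor $1+o(1)$ of the minimum satisfies:*

1. *$m^{1/3}\lambda_{\max}(D^2\mathcal L)\to18\,\rho^{-1/3}\big(1+\rho(\gamma+2\sqrt\gamma)\big)$;*
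2. *the empirical law of the $nm$ numbers $m^{1/3}y_iZ_{ij}$ converges to $(1-\rho)\delta_0+\rho\,\delta_{\rho^{-1/3}}$;*
3. *for every fixed $r\ge1$, $\ (\sigma_1^2+\dots+\sigma_r^2)/\|Z\|_F^2\to\rho$.*

Thus collapse survives asymptotically only while $\gamma\le5/2-\sqrt6\approx0.05$. At $n=d$, five sixths of the rescaled pre-activations vanish in the limit, and five sixths of the feature energy is spread over an unbounded number of directions. On the same data, the minimizers of the trace have rank exactly one.

| Result | Assumptions | Conclusion |
|---|---|---|
| Theorem 3.1 | all datasets, Schatten exponent $p$ | collapse is always optimal iff $\phi'$ is convex ($p\le1$) or log-convex ($p>1$) |
| Theorem 3.2 | $\phi=z^q$, largest eigenvalue | collapse loses local optimality at condition number $q-1$ |
| Theorem 3.5 | random inputs, binary labels, $p\ge1$ | exact least sharpness and structure of near-minimizers |
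| Theorem 3.6 | $\phi=z^3$, largest eigenvalue, correlated inputs | lookup tables and full rank |

*Table 1: Overview of the results.*

The proof for random inputs has two parts.

- **Optimality of independence.** Although the weights may depend on all the data, it is asymptotically optimal to draw the pre-activations independently from one scalar law. We prove this with a dual certificate built from the Gram matrix.
- **Rigidity.** Perturbing the certificate shows that any macroscopic correlation between neurons costs sharpness. Every near-minimizer therefore has the decorrelation of the independent construction, and this forces the rank to diverge.

## 2 Related Work

**Flattest interpolators.** The closest work is [10], which treats the trace and also proves that label noise SGD converges to its minimizers. Minimizers of the largest eigenvalue are well understood for linear networks [15, 12, 9], and Kamber and Parhi [12] note that different sharpness measures select different matrix factorizations. For nonlinear networks, Wen, Li and Ma [20] construct memorizing solutions of least trace, and Vardhan et al. [18] study when flattest interpolators generalize. We know of no earlier exact determination of the least top eigenvalue, together with the features attaining it, for a nonlinear network on high-dimensional random data.

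**Sparsity and rank.** Andriushchenko et al. [1] observe that SAM produces low-rank features, and identify a sparsifying component of its update for ReLU networks. Peng et al. [16] relate activation sparsity to flatness through upper bounds. Our results give an exact density and a threshold for its onset. In our model, sparsity comes with high rank.

**Techniques.** We use Voiculescu's asymptotic freeness [19, 8]. Making it uniform through concentration and a net is an idea we take from Jekel and Kunnawalkam Elayavalli [11, Lemma 2.10], who treat unitary matrices.

## 3 Main Results

**Problem Setup.** The activation $\phi$ is $C^3$ and strictly increasing. A *dataset* consists of linearly independent unit vectors $x_1,\dots,x_n$ and labels with $y_i/m\in\phi(\mathbb R)$. Let $G=(x_i^\top x_k)_{i,k}$ and $\mathcal M=\{\theta:\mathcal L(\theta)=0\}$. By linear independence, every $n\times m$ matrix occurs as a feature matrix.

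Put $P_{ij}=\phi'(Z_{ij})$, let $P_j$ be the $j$th column of $P$, and let $A_j=\operatorname{diag}(P_j)$. On $\mathcal M$ we have $D^2\mathcal L=2J^\top J$, where $J$ is the Jacobian of the $n$ outputs. Its nonzero eigenvalues are therefore those of $2JJ^\top=2mK$, where

$$K=\frac1m\sum_{j=1}^mA_jGA_j=G\circ\frac{PP^\top}{m} \tag{1}$$

and $\circ$ is the entrywise product. With $\tau=\frac1n\operatorname{Tr}$, define the *$p$-sharpness*

$$S_p(\theta)=\tau(K^p)^{1/p},\qquad S_0=(\det K)^{1/n},\qquad S_\infty=\lambda_{\max}(K).$$

The trace corresponds to $p=1$. A network is *collapsed* if $Z_{ij}=\phi^{-1}(y_i/m)$ for all $i,j$, and we write $K^*$ for its matrix (1).

### 3.1 Characterization of Collapse

**Theorem 3.1 (The trace is the boundary case).** *Suppose $\phi'>0$. Fix $m\ge2$, $d\ge n\ge2$ and $p\in[0,\infty]$. The collapsed networks minimize $S_p$ on $\mathcal M$ for every dataset if and only if*

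- *$\phi'$ is convex, in the case $p\le1$;*
- *$\log\phi'$ is convex, in the case $p>1$.*

*If $\log\phi'$ is convex, they minimize all the ordered eigenvalues of $K$ simultaneously. If in addition $\phi''>0$, they are the only stationary points of $S_p$ on $\mathcal M$, for every finite $p$.*

The last statement applies, for example, to $e^z+\nu z$ with $\nu\ge0$. In contrast, a nonconstant positive polynomial is never log-convex on $\mathbb R$, since its logarithm grows sublinearly. So for the activations $z^{2k+1}+\nu z$ of [10], collapse fails on some dataset as soon as $p>1$. For monomials, the local picture depends on a single number.

**Theorem 3.2 (Local optimality of collapse).** *Let $\phi(z)=z^q$ with $q\ge3$ odd, let $m\ge2$, and let all labels be nonzero. Suppose the top eigenvalue of $K^*$ is simple and its eigenvector has no zero entry. Then a collapsed network is a stationary point of $S_\infty$ on $\mathcal M$. It is a local minimizer if $\lambda_{\max}(K^*)/\lambda_{\min}(K^*)<q-1$. It has a direction of negative curvature if this ratio exceeds $q-1$.*

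### 3.2 Random Inputs

**Assumption 3.3 (Activation).** $\phi$ is odd, and $\phi''$ is strictly increasing and unbounded.

This covers $z^{2k+1}+\nu z$ for all $k\ge1$ and $\nu\ge0$.

**Assumption 3.4 (Data).** The inputs are independent and uniform on the unit sphere, with $n\le d$, $n/d\to\gamma\in(0,1]$ and $m/\log n\to\infty$. The labels are $y_i=\pm m\bar y$ for a fixed $\bar y>0$. Their signs may depend on the inputs.

Let $\xi$ have the Marchenko–Pastur law of ratio $\gamma$. It is nonnegative, has mean $1$ and variance $\gamma$, and has upper edge $\lambda_+=(1+\sqrt\gamma)^2$. Call a real random variable $\zeta$ *admissible* if $\mathbb E\phi'(\zeta)^2<\infty$ and $\mathbb E\phi(\zeta)=\bar y$. For such $\zeta$, set

$$a=\mathbb E\phi'(\zeta),\qquad b=\mathbb E\phi'(\zeta)^2,\qquad \Phi_p(\zeta)=\big\|\,b+a^2(\xi-1)\big\|_{L^p}.$$

Let $\Lambda_p$ be the infimum of $\Phi_p$ over admissible variables. Call $\zeta$ *optimal* if it attains this infimum.

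**Theorem 3.5 (Flattest interpolators on random inputs).** *Let $p\in[1,\infty]$. Under Assumptions 3.3 and 3.4, the following hold almost surely.*

**(C.1)** *$\min_{\mathcal M}S_p\to\Lambda_p$.*

**(C.2)** *Take any sequence of interpolators with $S_p\to\Lambda_p$. Every subsequence has a further subsequence along which the empirical law of the numbers $\operatorname{sign}(y_i)Z_{ij}$ converges to the law of an optimal $\zeta$. If $p>1$ and $\zeta$ is not constant, then along it, for every fixed $r$,*

$$\liminf\ \frac1{nm}\sum_{k>r}\sigma_k(Z)^2\ \ge\ \frac{\operatorname{Cov}(\zeta,\phi'(\zeta))^2}{\operatorname{Var}\phi'(\zeta)}\ >\ 0. \tag{2}$$

**(C.3)** *For $\phi(z)=z^q$, the optimal law is unique: $\zeta$ equals $(\bar y/\rho)^{1/q}$ with probability $\rho$, and $0$ otherwise. Here $\rho$ is the unique minimizer in*

$$\Lambda_p=q^2\,\bar y^{\,2-2/q}\min_{0<\rho\le1}\ \rho^{2/q-1}\,\|1+\rho(\xi-1)\|_{L^p}. \tag{3}$$

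*Moreover, $\rho=1$ if and only if $\mathbb E\xi^p/\mathbb E\xi^{p-1}\le q/2$, where the ratio is read as $\lambda_+$ when $p=\infty$.*

For the cube and the Frobenius norm, for instance, the transition is at $\gamma=1/2$, and $\rho=(2\gamma)^{-1/2}$ beyond it.

The phenomenon does not depend on $\phi'$ vanishing at zero. Take $\phi(z)=z^3+\nu z$, $p=\infty$ and $\gamma>5/2-\sqrt6$, and compare the admissible law with $\phi(\zeta)\in\{0,\bar y/\rho\}$ to the constant one. As $\bar y\to\infty$, the ratio of their costs tends to its value for the cube, which is below one. Hence (2) applies for all large $\bar y$.

### 3.3 Correlated Inputs

A *lookup table with counts $m_1,\dots,m_n$* assigns disjoint sets of $m_i$ neurons to the samples. It has $Z_{ij}=(y_i/m_i)^{1/3}$ when neuron $j$ is assigned to sample $i$, and $Z_{ij}=0$ otherwise. Let $c_*=2^{1/3}-1\approx0.26$.

**Theorem 3.6 (Lookup tables).** *Let $\phi(z)=z^3$. Fix a dataset with nonzero labels and with $x_i^\top x_k>c_*$ for all $i\ne k$.*

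1. *Every interpolator has $\lambda_{\max}(D^2\mathcal L)\ge18\,m^{-1/3}\|y\|_4^{4/3}$. If the numbers $m_i=my_i^4/\|y\|_4^4$ are integers, equality holds exactly for the lookup tables with these counts.*
2. *For all sufficiently large $m$, every minimizer of $S_\infty$ has $\operatorname{rank}Z=n$.*

*The constant is sharp: for $n=2$, labels $\pm1$ and $0\le x_1^\top x_2<c_*$, the minimizers are exactly the collapsed networks.*

The experiments of [10] draw input coordinates uniformly from $[0,1]$. After normalization, such inputs have correlations tending to $3/4$ as $d\to\infty$, well above $c_*$.

## 4 Proof Sketches

We prove Theorem 3.1 in full here and outline the proof of Theorem 3.5. The appendices contain all remaining details.

### 4.1 Additional Notation

We write $\mathbb E_j$ for the average over neurons and $\|\cdot\|$ for the operator norm. Let $U_{ij}=\phi(Z_{ij})$, $\bar y_i=y_i/m$ and $g=\phi'\circ\phi^{-1}$. Then $P_{ij}=g(U_{ij})$, and interpolation is the linear condition $\mathbb E_jU_{ij}=\bar y_i$. When $\phi'>0$,

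$$g'(\phi(z))=(\log\phi')'(z),\qquad (g^2)'(\phi(z))=2\phi''(z).$$

So $g$ is convex exactly when $\log\phi'$ is, and $g^2$ is convex exactly when $\phi'$ is.

### 4.2 Proof of Theorem 3.1

For a nonnegative diagonal matrix $A$, the eigenvalues of $AGA$ are those of $G^{1/2}A^2G^{1/2}$. They are therefore nondecreasing in each entry of $A$.

*Sufficiency.* Suppose $g$ is convex, and let $\bar A=\mathbb E_jA_j$. Then

$$K=\bar AG\bar A+\mathbb E_j(A_j-\bar A)G(A_j-\bar A)\succeq\bar AG\bar A ,$$

and $\bar A_{ii}\ge g(\bar y_i)$ by Jensen's inequality. So each ordered eigenvalue of $K$ is at least that of $K^*$.

Suppose instead that $g^2$ is convex and $p\le1$. Write $PP^\top/m=ARA$, where $A$ is positive diagonal and $R\succeq0$ has unit diagonal. Then $K=(AGA)\circ R$. By a theorem of Bapat and Sunder [5], for such $R$ and any symmetric $H$, the eigenvalues of $H\circ R$ are majorized by those of $H$. Since $S_p$ is a symmetric concave function of the eigenvalues, its value at $K$ is at least its value at $AGA$. The latter is at least its value at $K^*$, because $A_{ii}^2=\mathbb E_jg(U_{ij})^2\ge g(\bar y_i)^2$.

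*Necessity for $p\le1$.* Take $G=I$, all labels equal to $mu$, and all rows of $U$ equal to $(u+t,u-t,u,\dots,u)$. Then $K$ is scalar, and optimality of collapse gives $g(u+t)^2+g(u-t)^2\ge2g(u)^2$. Thus $g^2$ is convex.

*Necessity for $p>1$.* Suppose $g''(u)<0$, and let all labels equal $mu$. Choose $v\in\mathbb R^n$ and $w\in\mathbb R^m$, each with mean $0$ and mean square $1$. The choice $U_{ij}=u+tv_iw_j$ interpolates.

Express $P/\sqrt{nm}$ in orthonormal bases that begin with the constant vectors. Its corner entry is $g(u)+\frac12g''(u)t^2+o(t^2)$. The rest of its first row and column is $O(t^2)$, and the remaining block is $O(t)$. Hence $PP^\top/(nm)$ has top eigenvalue

$$g(u)^2+g(u)g''(u)t^2+o(t^2),$$

and its other eigenvalues are $O(t^2)$. These others contribute $O(t^{2p})=o(t^2)$ to the sum of $p$th powers.

So for $G=\mathbf 1\mathbf 1^\top$ and a small fixed $t$, formula (1) gives a strictly smaller $S_p$ than collapse does. This includes $p=\infty$. By continuity, the same holds for $G=(1-c)I+c\mathbf 1\mathbf 1^\top$ with $c<1$ close to $1$, which is the Gram matrix of a dataset.

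*Stationary points.* Now let $g$ be convex with $g'>0$. The differential of $S_p$ is a positive multiple of $\sum_j\langle QP_j,dP_j\rangle$, where $Q=G\circ K^{p-1}\succ0$ by the Schur product theorem. At a stationary point there are multipliers $\mu_i$ with $g'(U_{ij})(QP_j)_i=\mu_i$ for all $j$. They are positive, because $\mathbb E_jP_{ij}(QP_j)_i=(K^p)_{ii}>0$. Therefore

$$(P_j-P_k)^\top Q(P_j-P_k)=\sum_i\mu_i\Big(\frac1{g'(U_{ij})}-\frac1{g'(U_{ik})}\Big)\big(g(U_{ij})-g(U_{ik})\big)\le0 .$$

So all columns of $P$ agree. Since $g$ is injective, the network is collapsed. ∎

### 4.3 Proof Sketch of Theorem 3.5

Changing the sign of a row of $Z$ affects neither $P$ nor the singular values of $Z$. We may therefore assume that all labels equal $m\bar y$.

If the entries of $Z$ are independent copies of $\zeta$, then $\mathbb EK=bI+a^2(G-I)$. This explains the definition of $\Phi_p$ and leads to the upper bound.

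**Lemma 4.1 (Independent pre-activations).** *Almost surely, $\limsup\min_{\mathcal M}S_p\le\Lambda_p$.*

For the lower bound, the difficulty is that the matrices $A_j$ depend on $G$. However, each has only $n$ parameters, whereas normalized traces involving $G$ concentrate at speed $n^2$. We can thus control all possible neurons at once.

**Lemma 4.2 (Uniform mixed moments).** *Almost surely, the following hold for all continuous $h,k$ and all $T$. The errors are uniform over diagonal matrices $A,A',V$ of norm at most $T$ with $\tau(V)=0$.*

$$\tau\big(h(G)Ak(G)A'\big)=\mathbb Eh(\xi)\,\mathbb Ek(\xi)\,\big[\tau(AA')-\tau(A)\tau(A')\big]+\mathbb E[h(\xi)k(\xi)]\,\tau(A)\tau(A')+o(1), \tag{4}$$

$$\tau\big(h(G)\,AGA\,V(G-I)V\big)=\gamma\,\mathbb Eh(\xi)\,\tau(AV)^2+o(1). \tag{5}$$

We test $K$ against a matrix $h(G)$, and (4) gives the matching lower bound. We then tilt the test matrix in the direction $V(G-I)V$. By (5), the tilt gains to first order whenever many neurons correlate with $V$, while it changes the norm of the test matrix only to second order.

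Say that a sequence of interpolators *converges to $\zeta$* if $S_p$ is bounded along it and the empirical law of the entries of $Z$ converges to the law of $\zeta$.

**Lemma 4.3 (Lower bound and rigidity).** *Almost surely, for every sequence converging to some $\zeta$, the limit is admissible and $\liminf S_p\ge\Phi_p(\zeta)$. If moreover $p>1$ and $S_p\to\Phi_p(\zeta)$, then*

$$\Delta_n:=\max_{w\in[-1,1]^n}\ \mathbb E_j\Big|\frac1n\sum_i(P_{ij}-a)w_i\Big|\ \longrightarrow\ 0 .$$

The last conclusion makes the centered matrix $P-a\mathbf 1\mathbf 1^\top$, after truncation, nearly orthogonal to all matrices of bounded rank. Yet it correlates positively with $Z$ when $\zeta$ is optimal and not constant. This yields (2).

## 5 Conclusion

For polynomial activations, neuron collapse depends on how sharpness is measured. Exponents above one reward neurons for decorrelating the samples. On random data, the resulting optimum is described exactly by a scalar variational problem, and it has sparse features of diverging rank beyond an explicit threshold for monomial activations.

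Our results concern minimizers and stationary points. We do not prove that a particular algorithm reaches the sparse solutions, although Theorem 1.1 describes every interpolator that is linearly stable for gradient descent at asymptotically maximal step size. Random inputs with labels of unequal magnitude, and the rate at which the rank diverges, remain open.

## References

1. M. Andriushchenko, D. Bahri, H. Mobahi, N. Flammarion. Sharpness-aware minimization leads to low-rank features. NeurIPS, 2023.
2. H. Araki. On an inequality of Lieb and Thirring. *Lett. Math. Phys.* 19, 1990.
3. S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.
4. Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices.* Springer, 2010.
5. R. Bapat, V. Sunder. On majorization and Schur products. *Linear Algebra Appl.* 72, 1985.
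6. R. Bhatia. *Matrix Analysis.* Springer, 1997.
7. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
8. B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264, 2006.
9. Y. Fang, V. Calhoun, Y. Bi. Minimal sharpness of linear networks. arXiv:2612.07630.
10. K. Gatmiry, Z. Li, S. Reddi, S. Jegelka. Simplicity bias via global convergence of sharpness minimization. arXiv:2410.16401.
11. D. Jekel, S. Kunnawalkam Elayavalli. Upgraded free independence phenomena for random unitaries. arXiv:2404.17114.
12. A. Kamber, R. Parhi. Sharpness of minima in deep matrix factorization. arXiv:2509.25783.
13. Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
14. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.
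15. R. Mulayoff, T. Michaeli. Unique properties of flat minima in deep networks. ICML, 2020.
16. Z. Peng, L. Qi, Y. Shi, Y. Gao. A theoretical explanation of activation sparsity through flat minima and adversarial robustness. arXiv:2309.03004. See also arXiv:2605.25612.
17. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
18. H. Vardhan, H. Taheri, A. Mazumdar. Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429.
19. D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.* 104, 1991.
20. K. Wen, Z. Li, T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. NeurIPS, 2023.
21. K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? ICLR, 2023.
22. L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning. NeurIPS, 2018.

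## A Proof of Theorem 1.1

Multiply the weights by $m^{1/3}$ and the labels by $m$. This gives Assumption 3.4 with $\bar y=1$, and the original top Hessian eigenvalue equals $2m^{-1/3}S_\infty$.

For $q=3$ and $p=\infty$, the function minimized in (3) is $\rho^{-1/3}+(\lambda_+-1)\rho^{2/3}$. Its minimizer on $(0,1]$ is the stated $\rho$. Claims 1 and 2 follow from Theorem 3.5.

For claim 3, Section B.3 shows that the first two empirical moments of the entries of $Z$ converge to those of $\zeta$. Approximating $Z$ by a constant matrix gives

$$\limsup\frac1{nm}\sum_{k>r}\sigma_k^2\le\operatorname{Var}\zeta .$$

If $\rho<1$, then $\zeta$ takes two values and $\phi'(\zeta)$ is an affine function of $\zeta$. The lower bound in (2) is then also $\operatorname{Var}\zeta$. If $\rho=1$, then $\operatorname{Var}\zeta=0$. In both cases the ratio in claim 3 tends to $(\mathbb E\zeta)^2/\mathbb E\zeta^2=\rho$. ∎

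## B Full proof of Theorem 3.5

Realize the inputs by normalizing independent $\mathcal N(0,I/d)$ vectors, and let $H$ be the Gram matrix of these Gaussian vectors. Almost surely, the spectral law of $H$ converges to that of $\xi$, and $\|H\|\to\lambda_+\le4$ [4]. Also $\max_i|H_{ii}-1|\to0$ by Gaussian concentration [7], so $\|G-H\|\to0$. We work on this event.

### B.1 Proof of Lemma 4.1

It suffices to bound the upper limit by $\Phi_p(\zeta)$ for bounded admissible $\zeta$. Indeed, for unbounded $\zeta$, replace $\phi(\zeta)$ on the event $\{|\zeta|>R\}$ by its conditional mean. The result is bounded and admissible. Since $g^2$ is convex, this event contributes at most $\mathbb E[\phi'(\zeta)^2;|\zeta|>R]$ to the new $b$. So the new $a$ and $b$ converge to the old ones as $R\to\infty$.

Let the entries of $Z$ be independent copies of a bounded admissible $\zeta$. The matrix Hoeffding inequality [17, Theorem 1.3] states that independent centered symmetric $n\times n$ matrices with $\|Y_j\|\le c$ satisfy

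$$\Pr\big(\|\mathbb E_jY_j\|\ge s\big)\le2n\,e^{-ms^2/(8c^2)} .$$

Apply it to the centered versions of $A_jGA_j$ and of $\operatorname{diag}(U_{1j},\dots,U_{nj})$. Since $m/\log n\to\infty$, some realization satisfies

$$\|K-bI-a^2(G-I)\|=o(1),\qquad \max_i|e_i|=o(1),\quad\text{where } e_i=\mathbb E_jU_{ij}-\bar y .$$

Replace $U_{ij}$ by $U_{ij}-e_i$. The network now interpolates exactly. As $g$ is uniformly continuous on bounded sets, $K$ changes by $o(1)$ in operator norm. Hence $S_p\to\Phi_p(\zeta)$. ∎

### B.2 Proof of Lemma 4.2

By uniform approximation, we may replace $G$ by $H$ and consider only polynomials with rational coefficients and integer $T$. Write $H=O\Gamma O^\top$, with $\Gamma$ diagonal and $O$ an independent Haar matrix in $SO(n)$. Condition on $\Gamma$, with $\|\Gamma\|\le5$.

Consider a product of fixed length whose factors alternate between fixed polynomials in $H$, centered to have trace zero, and bounded trace-zero diagonal matrices. Let $F(O)$ be its normalized trace. Asymptotic freeness for Haar orthogonal matrices [19, 8] states that $\mathbb EF(O)\to0$ for deterministic bounded sequences of such diagonal matrices and of $\Gamma$. (Its usual hypothesis that joint moments converge can be met by passing to subsequences.) The convergence is therefore uniform.

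An $\ell$-Lipschitz function on $SO(n)$, for the Frobenius distance, deviates from its mean by $s$ with probability at most $2e^{-cns^2/\ell^2}$ [14, Theorem 5.17]. Our $F$ has $\ell=O(n^{-1/2})$, so this probability is at most $2e^{-c'n^2s^2}$.

Moreover, $F$ is $O(1)$-Lipschitz in the diagonal matrices for the operator norm, and these have an $s$-net of size $e^{O_s(n)}$. A union bound and the Borel–Cantelli lemma show that, almost surely, all such alternating products have normalized trace $o(1)$, uniformly in the diagonal matrices.

Splitting each factor into a scalar and a trace-zero part gives (4).

For (5), abbreviate $h=h(G)$ and set

$$G_0=G-I,\qquad A_0=A-\tau(A)I,\qquad c=\tau(AV),\qquad Y=AV-cI .$$

The left side of (5) equals

$$c\,\tau\big(hA\,(GG_0)\,V\big)+\tau\big(h\,(AY)\,G_0V\big)+\tau(A)\,\tau\big((hG_0)\,YG_0V\big)+\tau\big(hA_0G_0YG_0V\big).$$

By (4) and $\mathbb E\xi(\xi-1)=\gamma$, the first term is $\gamma c^2\,\mathbb Eh(\xi)+o(1)$. The next two are $o(1)$ by (4), because $\mathbb E(\xi-1)=0$ and $\tau(V)=0$. In the last term, split $h$ into its scalar and trace-zero parts. Both resulting products alternate between trace-zero factors, so this term is $o(1)$ too. ∎

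### B.3 Proof of Lemma 4.3

**Compactness.** We have

$$\frac1{nm}\sum_{i,j}\phi'(Z_{ij})^2=S_1\le S_p .$$

Under Assumption 3.3, each of $\phi(z)$, $\phi'(z)$ and $z^2$ is $o(\phi'(z)^2)$ as $|z|\to\infty$, by l'Hôpital's rule. In particular, $S_p$ attains its minimum on $\mathcal M$, and every sequence with bounded $S_p$ has a convergent subsequence.

Along a convergent sequence, uniform integrability shows that the empirical average of any continuous function that is $o(\phi'^2)$ converges to its expectation at $\zeta$. Together with Fatou's lemma, this shows that $\zeta$ is admissible and that $\liminf S_1\ge b=\Phi_1(\zeta)$. Note that $a>0$, since $\bar y>0$ and $\phi'$ can vanish only at $0$.

From now on let $p>1$, and let $p'<\infty$ be its conjugate exponent.

**Truncation.** Fix $T\ge a$. Let $\hat P_{ij}=\min(P_{ij},T)$, and define $\hat A_j$ and $\hat K$ from $\hat P$ as in (1). Let $a_T,b_T$ be the first two moments of $\min(\phi'(\zeta),T)$. Since $b<\infty$,

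$$\delta_T:=T(a-a_T)\to0\quad\text{as }T\to\infty .$$

Put $R_j=A_j-\hat A_j\succeq0$, so that $\mathbb E_j\tau(R_j)\to a-a_T$. Let $W\succeq0$. Then $\tau(WR_jGR_j)\ge0$, and each of the two cross terms in $\tau(WA_jGA_j)$ is at most $\|W\|\,T\,\|G\|\,\tau(R_j)$ in absolute value. Thus

$$\tau(WK)\ge\tau(W\hat K)-10\,\|W\|\,(\delta_T+o(1)). \tag{6}$$

**The certificate.** Fix $0<\varepsilon<(\lambda_+-1)/2$. Choose

$$h(x)\propto\big(b+a^2(x-1)\big)_+^{p-1}\ \ \text{if }p<\infty,\qquad h(x)\propto(x-\lambda_++\varepsilon)_+\ \ \text{if }p=\infty,$$

normalized so that $\mathbb Eh(\xi)^{p'}=1$. Let $\alpha=\mathbb Eh(\xi)$ and $\beta=\mathbb E(\xi-1)h(\xi)$. Then

$$\alpha b+\beta a^2\ge\Phi_p(\zeta)-a^2\varepsilon . \tag{7}$$

Indeed, for finite $p$ the left side equals $\Phi_p(\zeta)$, and $\beta>0$ because $h$ is strictly increasing on $[0,\infty)$. For $p=\infty$ we have $\alpha=1$ and $\beta\ge\lambda_+-1-\varepsilon$. In both cases $\alpha$ and $\beta$ have positive lower bounds independent of $\varepsilon$.

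Let $w$ attain $\Delta_n$, and let $\bar w$ be the mean of its entries. For $0\le t\le1/32$, define

$$V=\operatorname{diag}(w)-\bar wI,\qquad B=V(G-I)V,\qquad W=(I+tB)\,h(G)\,(I+tB).$$

For large $n$ we have $\|B\|\le16$. Hence $I+tB\succ0$ and $(I+tB)^{2p'}\preceq I+2p'tB+Ct^2I$, where $C$ depends only on $p$.

The Lieb–Thirring inequality [2] states that $\operatorname{Tr}(MNM)^s\le\operatorname{Tr}(M^sN^sM^s)$ for $M,N\succeq0$ and $s\ge1$. Since $\tau(h(G)^{p'}B)=o(1)$ by (4), it gives $\tau(W^{p'})\le1+Ct^2+o(1)$. Hölder's inequality for Schatten norms [6] then yields

$$\tau(WK)\le(1+Ct^2)S_p+o(1). \tag{8}$$

Now expand $\tau(W\hat K)$ in $t$. The quadratic term is nonnegative, and the two linear terms are equal by transposition. By (4) and (5), which are uniform in $j$,

$$\begin{aligned}\tau(W\hat K)&\ge\tau\big(h(G)\hat K\big)+2t\,\tau\big(h(G)\hat KB\big)\\&=\alpha\,\mathbb E_j\tau(\hat A_j^2)+\beta\,\mathbb E_j\tau(\hat A_j)^2+2t\alpha\gamma\,\mathbb E_j\tau(\hat A_jV)^2+o(1).\end{aligned}$$

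We have $\mathbb E_j\tau(\hat A_j^2)\to b_T$ and $\mathbb E_j\tau(\hat A_j)\to a_T$. Define

$$\mathcal E_n=\mathbb E_j\big[(\tau(\hat A_j)-a_T)^2+\tau(\hat A_jV)^2\big].$$

Combining the expansion with (6) and (8), we obtain

$$(1+Ct^2)S_p\ \ge\ \alpha b_T+\beta a_T^2+\min(\beta,2t\alpha\gamma)\,\mathcal E_n-C_h\delta_T-o(1), \tag{9}$$

where $C_h$ depends on $h$ but not on $T$.

**Conclusion.** Take $t=0$ in (9). Let $n\to\infty$, then $T\to\infty$, then $\varepsilon\to0$. By (7), this gives $\liminf S_p\ge\Phi_p(\zeta)$.

For the second claim, write

$$\frac1n\sum_i(P_{ij}-a)w_i=\tau(\hat A_jV)+\bar w\,(\tau(\hat A_j)-a_T)+\bar w\,(a_T-a)+\tau\big(R_j\operatorname{diag}(w)\big).$$

It follows that $\Delta_n\le\sqrt{2\mathcal E_n}+2(a-a_T)+o(1)$. Suppose $S_p\to\Phi_p(\zeta)$. Letting $n\to\infty$ and then $T\to\infty$ in (9) gives

$$\tfrac12\min(\beta,2t\alpha\gamma)\,\limsup\Delta_n^2\ \le\ Ct^2\,\Phi_p(\zeta)+a^2\varepsilon .$$

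Let $\varepsilon\to0$, divide by $t$, and let $t\to0$. Then $\Delta_n\to0$. ∎

### B.4 Proof of (C.1) and (C.2)

Lemmas 4.1 and 4.3, with the compactness above, give (C.1) and the first part of (C.2).

Next we show that an optimal $\zeta$ is nonnegative. The function $\|b+a^2(\xi-1)\|_{L^p}$ is convex in $a^2$, and by Jensen's inequality it is minimal at $a=0$. So it is nondecreasing in $a\ge0$. It is also strictly increasing in $b$ for $b\ge a^2$.

If $\Pr(\zeta<0)>0$, then $c=\bar y/\mathbb E|\phi(\zeta)|<1$, and $\phi^{-1}(c|\phi(\zeta)|)$ is admissible. It has strictly smaller $a$ and $b$, because $\phi'$ is even and strictly increasing on $[0,\infty)$. This contradicts optimality. Hence $\zeta\ge0$, and $\operatorname{Cov}(\zeta,\phi'(\zeta))>0$ unless $\zeta$ is constant.

To prove (2), let $M=\hat P-a\mathbf 1\mathbf 1^\top$, whose entries are bounded by $T$ in absolute value. Since $\Delta_n\to0$,

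$$\|M^\top w\|_1\le nm\,(a-a_T+o(1))\,\|w\|_\infty\qquad\text{for all }w .$$

Apply this to the columns $M_j$ of $M$. The norm of a symmetric matrix is at most its largest absolute column sum, so

$$\|M\|^2=\|M^\top M\|\le\max_j\|M^\top M_j\|_1\le nm\,(\delta_T+o(1)).$$

Let $Z^{(r)}$ be a best rank-$r$ approximation of $Z$. Then

$$\langle M,Z\rangle\le\sqrt r\,\|M\|\,\|Z\|_F+\|M\|_F\,\|Z-Z^{(r)}\|_F .$$

Divide by $nm$, let $n\to\infty$, and then let $T\to\infty$. The left side tends to $\operatorname{Cov}(\zeta,\phi'(\zeta))$. The first term on the right vanishes, and $\|M\|_F^2/(nm)$ tends to $\operatorname{Var}\phi'(\zeta)$. This proves (2). ∎

### B.5 Proof of (C.3)

For admissible $\zeta$, let $Y=\zeta^{q-1}\ge0$, $s=q/(q-1)\in(1,2)$, and $\rho=(\mathbb EY)^2/\mathbb EY^2\in(0,1]$. Hölder's inequality gives

$$\bar y\le\mathbb EY^s\le(\mathbb EY)^{2-s}(\mathbb EY^2)^{s-1}=\rho^{1-s/2}(\mathbb EY^2)^{s/2}.$$

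Equality holds throughout exactly when $\zeta\ge0$ and $\zeta$ takes a single nonzero value. That value then has probability $\rho$ and equals $(\bar y/\rho)^{1/q}$.

Let $N(\rho)=\|1+\rho(\xi-1)\|_{L^p}$ and $\kappa=1-2/q$. Then

$$\Phi_p(\zeta)=q^2\,\mathbb EY^2\,N(\rho)\ge q^2\,\bar y^{\,2-2/q}\rho^{-\kappa}N(\rho),$$

with the same equality case. This proves (3). The minimum is attained because $\rho^{-\kappa}N(\rho)\to\infty$ as $\rho\to0$.

Let $\mu$ be the minimum of $\rho^{-\kappa}N(\rho)$. The minimizers are the zeros of $N(\rho)-\mu\rho^\kappa$. This function is nonnegative and strictly convex, so it has only one zero.

Finally, $\rho=1$ is the minimizer exactly when the convex function $N(\rho)-N(1)\rho^\kappa$ is nonnegative on $(0,1]$. This is equivalent to $N'(1)\le\kappa N(1)$, with the derivative taken from the left. We have $N'(1)/N(1)=1-\mathbb E\xi^{p-1}/\mathbb E\xi^p$ for finite $p$, and $N'(1)/N(1)=1-1/\lambda_+$ for $p=\infty$. The criterion follows. ∎

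## C Remaining proofs

### C.1 Proof of Theorem 3.2

Parametrize nearby interpolators by $U_{ij}=\bar y_i(1+e_{ij})$, where $\sum_je_{ij}=0$. Let $E_j=\operatorname{diag}(e_{1j},\dots,e_{nj})$ and $s=1-1/q$. Each $P_{ij}$ is its collapsed value times $(1+e_{ij})^s$. The linear terms in (1) cancel, so

$$K=K^*+\mathbb E_j\Big[s^2E_jK^*E_j-\tfrac{s(1-s)}2\big(E_j^2K^*+K^*E_j^2\big)\Big]+O(\|e\|^3).$$

Let $\lambda$ be the top eigenvalue of $K^*$ and $v$ its unit eigenvector. As $\lambda$ is simple,

$$S_\infty=\lambda+\frac sq\,\mathbb E_j\,(E_jv)^\top\big((q-1)K^*-\lambda I\big)(E_jv)+O(\|e\|^3).$$

Since $v$ has no zero entry, the map $e\mapsto(E_jv)_j$ is a bijection onto the families of vectors that sum to zero. The quadratic form is thus positive definite if $(q-1)\lambda_{\min}(K^*)>\lambda$. If the reverse strict inequality holds, the form is negative when $E_1v=-E_2v$ is a bottom eigenvector and the other $E_j$ vanish. ∎

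### C.2 A sharp norm inequality

**Lemma C.1.** *For every vector $t\ge0$, $\ \|t\|_{3/2}^2\le Q(t):=(1-c_*)\|t\|_2^2+c_*\|t\|_1^2$.*

*Proof.* It suffices to check a minimizer $t$ of $Q$ on $\{t\ge0:\|t\|_{3/2}=1\}$. For some multiplier $\mu$, its positive coordinates are roots of

$$\chi(x)=(1-c_*)x+c_*\|t\|_1-\mu\sqrt x .$$

This is a convex quadratic in $\sqrt x$. So there are at most two positive values, and if there are two, $\chi'<0$ at the smaller one.

The smaller value $x$ cannot occur at two coordinates $i,k$. Otherwise the Lagrangian $\frac12Q-\frac23\mu\sum_lt_l^{3/2}$ would have second derivative $2\chi'(x)<0$ along the tangent direction $e_i-e_k$. Hence either the largest value occurs at least twice, or $t$ has at most two positive coordinates.

In the first case, $s:=\|t\|_1^2/\|t\|_2^2\ge\|t\|_1/\|t\|_\infty\ge2$. The Cauchy–Schwarz inequality gives $\|t\|_{3/2}^2\le s^{1/3}\|t\|_2^2$. The concave function $s^{1/3}$ agrees with $1+c_*(s-1)$ at $s=1$ and $s=2$, so it lies below this line for $s\ge2$. The claim follows.

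A single positive coordinate gives equality. For two positive coordinates, rescale them to $u$ and $1/u$, and put $w=u+1/u\ge2$. Then

$$Q(t)-\|t\|_{3/2}^2=w^2-2+2c_*-\big((w-1)^2(w+2)\big)^{2/3}.$$

This vanishes at $w=2$. Its derivative is $2w-2(w+1)\big(\frac{w-1}{w+2}\big)^{1/3}$, which is positive because $w^3(w+2)-(w+1)^3(w-1)=2w+1>0$. ∎

### C.3 Proof of Theorem 3.6

Let $\delta=\min_{i\ne k}G_{ik}-c_*>0$. Define a unit vector $v$ by $v_i=y_i^2/\|y\|_4^2$, and let $t_j$ be the vector with entries $t_{ij}=v_iZ_{ij}^2$. Testing $2mK$ against $v$ and using Lemma C.1 gives

$$\frac{\lambda_{\max}(D^2\mathcal L)}{18}\ \ge\ \sum_jt_j^\top Gt_j\ \ge\ \sum_j\|t_j\|_{3/2}^2+\delta\sum_j\sum_{i\ne k}t_{ij}t_{kj}. \tag{10}$$

Interpolation implies $\sum_j\|t_j\|_{3/2}^{3/2}\ge\sum_iv_i^{3/2}|y_i|=\|y\|_4$. By Jensen's inequality,

$$\sum_j\|t_j\|_{3/2}^2\ge m^{-1/3}\|y\|_4^{4/3}. \tag{11}$$

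Equality in (11) requires $y_iZ_{ij}\ge0$ for all $i,j$, and $\|t_j\|_{3/2}^{3/2}=\|y\|_4/m$ for all $j$.

*Claim 1.* Inequalities (10) and (11) give the lower bound. If it is attained, each $t_j$ has exactly one nonzero entry. If that entry is in row $i$, then $Z_{ij}^3=y_i/m_i$. So the network is a lookup table with counts $m_i$.

Conversely, for a lookup table the matrix $2mK$ is diagonal, with entries $18|y_i|^{4/3}m_i^{-1/3}$. For the stated counts, all of these equal the bound.

*Claim 2.* The lookup table with counts $\lfloor m_i\rfloor$ attains the bound up to a factor $1+O(1/m)$. Take any minimizer and put $\tilde Z=m^{1/3}Z$.

For $i\ne k$, (10) and (11) give $\mathbb E_j\tilde Z_{ij}^2\tilde Z_{kj}^2=O(1/m)$. Hence $\mathbb E_j\tilde Z_{ij}\tilde Z_{kj}=O(m^{-1/2})$.

The diagonal entries of $2mK$ are at most its top eigenvalue, so $\mathbb E_j\tilde Z_{ij}^4=O(1)$. Since $\mathbb E_j\tilde Z_{ij}^3=y_i$, the Cauchy–Schwarz inequality gives $\mathbb E_j\tilde Z_{ij}^2\ge y_i^2/\mathbb E_j\tilde Z_{ij}^4$, which is bounded away from zero. Thus $\tilde Z\tilde Z^\top/m$ is strictly diagonally dominant for large $m$, and $Z$ has rank $n$.

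*Sharpness of $c_*$.* Let $n=2$, let the labels be $\pm1$, and let $\omega=G_{12}\in[0,c_*)$. For $t\ge0$,

$$t^\top Gt=\frac{1+\omega}{1+c_*}\,Q(t)+\frac{c_*-\omega}{1+c_*}\,(t_1-t_2)^2 .$$

Here $\|y\|_4^{4/3}=1+c_*$. The first inequality in (10), Lemma C.1 and (11) therefore give $\lambda_{\max}(D^2\mathcal L)\ge18(1+\omega)m^{-1/3}$, which is the collapsed value. Equality forces $t_{1j}=t_{2j}$ for every $j$, together with equality in (11). So it holds only for collapsed networks. ∎
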